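# Decision-Focused Federated Learning with SPO+ Is Stable Exactly on Polytopes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the decision produced by federated SPO+ training when every client, on its own, would learn its mean cost vector exactly. We ask whether clients whose means differ by at most $\epsilon$ can share a model at a regret of order $\epsilon$, whatever their noise. They can if the feasible sets are polytopes, and we determine the exact constant from the edge directions. They cannot on any other convex body. There, two clients with arbitrarily close costs can be led to the worst feasible decision, and the failure persists for Gaussian costs. This reverses the ordering suggested by existing loss-discrepancy bounds, which favor strongly convex sets. We then show that federation always preserves a decision on which all clients agree if and only if the feasible set is a parallelotope. Finally, we extend the polyhedral guarantee to FedAvg with arbitrary local steps and participation, and evaluate it for knapsack and energy-purchasing problems.

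## 1 Introduction

In *predict-then-optimize*, a model predicts the cost vector of a problem $\min_{w\in S}c^\top w$, and a solver turns the prediction into a decision. The SPO+ loss trains the model with this solver in the loop. Its main justification is Fisher consistency: under symmetric noise with enough support, its population minimizer is the mean cost (Elmachtoub and Grigas, 2022).

Ziliaskopoulos and Vinel (2026) introduced *Decision-Focused Federated Learning (DFFL)*, in which clients with different costs and feasible sets minimize a mixture of their SPO+ risks. They bound the difference between two clients' losses. Their bound vanishes with heterogeneity on strongly convex sets, but keeps a diameter term on polytopes.

A client, however, acts on the *minimizer* of the mixture, and losses with similar values can have distant minimizers. This paper therefore asks: **if SPO+ is consistent for every client and the clients nearly agree, does the federation nearly agree with them?** Our contributions are as follows.

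- **Exact worst-case regret on polytopes.** If the means are within $\epsilon$ of a given client's mean, that client's worst-case regret is exactly $\epsilon\Lambda$. Here $\Lambda$ is the largest $\ell_1$-diameter of its feasible set in a basis of the federation's edge directions (Theorem 1).
- **Failure on every other convex body.** No finite constant exists, even for two Gaussian clients. With bounded, almost identical costs, the federation can select the worst decision (Theorem 2).
- **A characterization of unanimity.** Federation always preserves a commonly preferred decision exactly on parallelotopes (Theorem 3).
- **A guarantee for FedAvg.** On polytopes, the limiting regret is $O(\epsilon)$ for every schedule, with a constant that depends only on the feasible sets (Theorem 4).

The results concern population risks and unrestricted predictors, so they describe the error that remains with unlimited data. They are worst-case statements, and the extremal noise is strongly anisotropic.

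Section 2 reviews the literature. Section 3 treats polytopes and Section 4 treats all other sets. Section 5 covers unanimity and FedAvg, Section 6 gives two applications, and Section 7 concludes. Proofs are in the Appendix.

## 2 Related Work

**Decision-Focused Learning.** SPO+ can be inconsistent without symmetry (Ho-Nguyen and Kılınç-Karzan, 2022). Mixtures of symmetric laws are usually asymmetric, so some bias from pooling is expected. Xu et al. (2026) characterize uniqueness of the minimizer through crossings of decision boundaries, and localize it under approximate symmetry and a coercivity condition. Liu and Grigas (2021) convert excess SPO+ risk into regret under density lower bounds or rotational symmetry. They also show that no such conversion holds uniformly over symmetric laws, even on the $\ell_1$ ball.

**Federated Learning.** The bias of FedAvg (McMahan et al., 2017) is usually bounded through smoothness and strong convexity constants; see Mangold et al. (2024). For DFFL, Ziliaskopoulos, Vinel and Wang (2026) smooth the surrogate to remove the polyhedral diameter term. They prove loss-discrepancy bounds and convergence in the smoothed objective.

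**Weighted averages and projections.** Unrestricted matrix-weighted averages can lie far from the vectors being averaged (Chamberlain and Leamer, 1976). With a fixed finite set of rank-one weights they stay bounded, by a determinant identity going back to Jacobi (Ben-Tal and Teboulle, 1990; Forsgren and Sporre, 2001). We use that identity in Theorem 1. Lemma 5 is a quantitative form of the known boundedness of successive projections onto finitely many hyperplanes (Aharoni et al., 1984; Meshulam, 1996). Hessians of smoothed support functions appear in Berthet et al. (2020). Comăneci and Plastria (2023) find a related contrast between polyhedral and strictly convex norms for contaminated Fermat–Weber points.

**Positioning of our work.** Earlier DFFL bounds compare loss values and reach regret through calibration or regularization. We locate the SPO+ minimizer directly. This gives an exact constant with no dependence on the noise, and identifies all feasible sets for which such a constant exists.

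## 3 Heterogeneity Between Polyhedral Clients

### 3.1 Notation and background

| Symbol | Meaning |
|---|---|
| $S_j,\ D_j$ | Feasible set of client $j$ and its diameter |
| $C_j,\ \mu_j,\ \alpha_j$ | Random cost, its mean, and the mixture weight |
| $h_j(u)$ | $\max_{w\in S_j}(-u^\top w)$ |
| $W_j(u)$ | Width $h_j(u)+h_j(-u)=\max_{w,w'\in S_j}u^\top(w-w')$ |
| $\epsilon$ | Positive upper bound on $\max_j\lVert\mu_j-\mu_1\rVert$ |

There are finitely many clients, with $\alpha_j>0$ and $\sum_j\alpha_j=1$. Norms are Euclidean unless marked, and $\mathbf e_a$ denotes a coordinate vector. We drop the index $j$ when only one set or client is involved. We work at a fixed context, so a prediction is a vector $p$.

**Assumption 1 (Convex bodies).** Each $S_j\subset\mathbb R^d$, $d\ge2$, is compact and convex with nonempty interior. In particular, $W_j$ is a norm.

Sets with parallel affine hulls are also covered: project costs and predictions onto the common direction space.

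**Assumption 2 (Symmetric noise).** Each $C_j$ has a continuous density $f_j(c)=O(\|c\|^{-d-2})$ that is symmetric about $\mu_j$ and positive on some sphere centered at the origin.

This includes all nondegenerate Gaussians. It also allows costs that are bounded and bounded away from zero.

Let $w_j^\star(u)$ minimize $u^\top w$ over $S_j$, with arbitrary tie-breaking. The minimizer is unique exactly where $h_j$ is differentiable, which is almost everywhere, and there $w_j^\star=-\nabla h_j$. The SPO+ risks are
$$R_j(p)=\mathbb E\big[h_j(2p-C_j)+(2p-C_j)^\top w_j^\star(C_j)\big],\qquad R_{\rm mix}=\sum_j\alpha_jR_j .$$
They are convex and differentiable. By symmetry,
$$\nabla R_j(p)=2\,\mathbb E[\nabla h_j(2p-C_j)-\nabla h_j(C_j)]=2\,\mathbb E[\nabla h_j(C_j+2(p-\mu_j))-\nabla h_j(C_j)].\tag{1}$$

A *federated predictor* $p^{\rm fed}$ is any minimizer of $R_{\rm mix}$. The *regret*, or excess SPO risk, is
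$$\operatorname{Reg}_j(p)=\mu_j^\top\big(w_j^\star(p)-w_j^\star(\mu_j)\big).$$
The worst feasible decision has regret $W_j(\mu_j)$. Since $p^\top(w-w_j^\star(p))\ge0$ for all $w\in S_j$, taking $w$ to be a best or a worst decision gives
$$W_j(\mu_j)-W_j(\mu_j+tp)\ \le\ \operatorname{Reg}_j(p)\ \le\ W_j(p-\mu_j)\qquad(t>0).\tag{2}$$

The first lemma is a variant of the known consistency theorem.

**Lemma 1 (Local consistency).** *If the density of $2p-C_j$ is positive on a sphere centered at the origin, then $R_j(p+y)>R_j(p)+y^\top\nabla R_j(p)$ for all $y\ne0$. Hence $\mu_j$ is the unique minimizer of $R_j$, and the federated predictors form a nonempty compact set.*

Local training thus has zero regret, and any regret below is caused by federation.

**Example 1 (A toy example).** Let $S$ be the unit disc, and let $u_1,u_2$ be nonparallel unit vectors. Suppose $C_j$ equals $3u_j$ or $-u_j$ with equal probability, so that $\mu_j=u_j$. Up to a constant,
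$$R_j(p)=\tfrac12\big(\|2p-3u_j\|+\|2p+u_j\|\big).$$
This is minimized on the segment $[-u_j/2,\,3u_j/2]$. The two segments meet only at the origin, so $p^{\rm fed}=0$ however close $u_1$ and $u_2$ are. These laws violate Assumption 2, but Section 4 shows that the effect survives it.

Our Gaussian constructions use the matrices
$$A_S(\Sigma)=\nabla_u^2\,\mathbb E\,h(u+Z)\big|_{u=0},\quad Z\sim\mathcal N(0,\Sigma),\qquad \mathcal M(S)=\{A_S(\Sigma):\Sigma\succ0\}.$$

**Lemma 2 (Gaussian clients).** *The set $\mathcal M(S)$ consists of positive definite matrices and is closed under positive scaling. Moreover, $\operatorname{tr}(\Sigma A_S(\Sigma))=\mathbb E\,h(Z)$. Given weights, means, and $A_j\in\mathcal M(S_j)$, there is a sequence of Gaussian federations with these weights and means whose unique federated predictors converge to*
$$\Big(\sum_jA_j\Big)^{-1}\sum_jA_j\mu_j .$$

### 3.2 The exact regret bound

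On a polytope the optimizer jumps, but it jumps only along edges.

**Lemma 3 (Edge representation).** *Let $S$ be a polytope, and let $E(S)$ contain one unit vector for each of its edge directions. There are positive, bounded, continuous functions $\omega_e$ such that*
$$\nabla R(p)=\sum_{e\in E(S)}\omega_e(p)\,ee^\top(p-\mu).\tag{3}$$

A federated predictor therefore solves a weighted least-squares problem with equations $e^\top p=e^\top\mu_j$. The noise affects only the weights.

Let $\mathcal S$ be a family of polytopes with finitely many edge directions in total, and let $E$ contain one unit vector for each. Define
$$\Lambda_E(S)=\max_B\ \max_{w,w'\in S}\|B^{-1}(w-w')\|_1,$$
where $B$ ranges over the invertible $d\times d$ matrices with columns in $E$.

**Theorem 1 (Exact regret on polytopes).** *Suppose all $S_j\in\mathcal S$ and $\max_j\|\mu_j-\mu_1\|\le\epsilon$. Then every federated predictor satisfies*
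$$\operatorname{Reg}_1(p^{\rm fed})\le W_1(p^{\rm fed}-\mu_1)\le\epsilon\,\Lambda_E(S_1).$$
*For every $S_1\in\mathcal S$ and $\epsilon>0$, the supremum of the regret over such federations equals $\epsilon\Lambda_E(S_1)$. It is approached by $d+1$ Gaussian clients with any prescribed weights.*

The bound does not depend on the noise, the weights, or the number of clients. The other clients' constraints enter only through their edge directions. In particular, making the feasible sets closer can make the worst case worse.

**Example 2 (Nearly identical constraints).** Let $\mathcal S$ consist of $S_1=[0,1]^2$ and its rotation about its center by $\theta\in(0,\pi/4]$. Their Hausdorff distance is at most $\theta/\sqrt2$. A basis formed by a coordinate axis and a direction at angle $\psi\le\pi/2$ to it contributes
$$1+\cot\psi+\csc\psi=1+\cot(\psi/2).$$
The remaining basis is orthonormal and contributes at most $2$. The worst-case regret is therefore $\epsilon(1+\cot(\theta/2))\sim2\epsilon/\theta$ as $\theta\to0$. For identical squares it is $2\epsilon$.

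**Remark 1 (Covariate shift).** Over all measurable predictors, the mixture risk is minimized separately at each context $x$. Different covariate distributions only make the weights depend on $x$. If Assumption 2 holds conditionally, client 1's excess SPO risk is therefore at most
$$\Lambda_E(S_1)\,\mathbb E_{x\sim P_1}\max_j\|\mu_j(x)-\mu_1(x)\|,$$
where $P_1$ is its covariate distribution and the maximum is over clients with positive weight at $x$.

## 4 Non-Polyhedral Feasible Sets

Polytopes are the only bodies on which the averages of Lemma 2 stay under control.

**Lemma 4 (Bounded averages force a polytope).** *If $\|(A_1+A_2)^{-1}A_2\|$ is bounded over $A_1,A_2\in\mathcal M(S)$, then $S$ is a polytope.*

**Theorem 2 (Reversal of the decision).** *Let two clients with arbitrary positive weights share a convex body $S$ that is not a polytope. Let $0<\epsilon<1$. Each of the following occurs for some cost laws that satisfy Assumption 2 and have a unique federated predictor.*

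1. ***Gaussian costs.*** *Both laws are Gaussian, $\|\mu_1\|=1$, $\|\mu_2-\mu_1\|\le\epsilon$, and $\|p^{\rm fed}+\mu_1\|\le\epsilon$.*
2. ***Bounded, almost identical costs.*** *The costs can be coupled so that $\|C_1-C_2\|\le\epsilon$ and $\frac12\le\|C_j\|\le10$ almost surely. Moreover, $\|\mu_j\|\ge\frac12$, and $p^{\rm fed}$ is a negative multiple of $\mu_1$.*

*In both cases $\operatorname{Reg}_j(p^{\rm fed})\ge W(\mu_j)-2D\epsilon$ for $j=1,2$. In the second case, client 1 receives a worst feasible decision.*

Scaling all costs scales the predictor, the regret, and $\epsilon$ by the same factor. Theorems 1 and 2 thus give a complete answer for a common feasible set.

**Corollary 1 (Dichotomy).** *Over federations with common set $S$ and $\max_j\|\mu_j-\mu_1\|\le\epsilon$,*
$$\sup\operatorname{Reg}_1(p^{\rm fed})=\begin{cases}\epsilon\,\Lambda_{E(S)}(S)&\text{if $S$ is a polytope},\\ +\infty&\text{otherwise}.\end{cases}$$
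*The same holds over Gaussian federations alone.*

Every strongly convex body falls in the second case. This is compatible with the bounds of Ziliaskopoulos and Vinel (2026). On such a body, the two risks in part 2 are close in value, but they are nearly flat in slightly different directions, as in Example 1. Pooled least squares, by comparison, predicts $\sum_j\alpha_j\mu_j$ and has regret at most $D\epsilon$ on every body.

**Remark 2 (Empirical minimizers).** Let the clients' i.i.d. samples grow with proportions tending to $\alpha_j$. The pooled empirical risks are convex, so almost surely they converge locally uniformly to $R_{\rm mix}$. Their minimizers then approach the set of federated predictors. By (2), the regret bounds of Theorems 1 and 2 hold in this limit.

## 5 Unanimity and Federated Averaging

### 5.1 Clients who agree on the decision

Clients may have different means and still prefer the same decision. If $\mu_2=\lambda\mu_1$ with $\lambda>0$, they even rank all decisions identically.

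**Theorem 3 (Unanimity).** *Let all clients share $S$, and fix $\lambda>0$ with $\lambda\neq1$. The following are equivalent.*

*(a) $S$ is a parallelotope, that is, an invertible affine image of a cube.*

*(b) Whenever $v$ is the unique optimal decision for every $\mu_j$, it is the unique optimal decision for every federated predictor.*

*(c) For any two equally weighted Gaussian clients with $\mu_2=\lambda\mu_1$, a unique optimal decision for $\mu_1$ is also optimal for $p^{\rm fed}$.*

On a triangle or a ball, for example, federation can overrule two Gaussian clients whose means differ only by a factor of $1.01$.

### 5.2 Arbitrary local steps and participation

Consider FedAvg with population gradients. In each round, an arbitrary nonempty set of clients starts from $p^t$. Each takes an arbitrary positive number of steps $p\leftarrow p-\eta\nabla R_j(p)$. The server sets $p^{t+1}$ to any convex combination of the results.

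These iterates need not converge, but they approach a bounded set. Call a compact convex set $\Omega\ni0$ *$E$-invariant* if
$$x-(e^\top x-b)e\in\Omega\qquad\text{for all }x\in\Omega,\ e\in E,\ |b|\le1 .$$

**Lemma 5 (Invariant sets).** *Let $s$ be the smallest nonzero distance from a vector of $E$ to the span of a subset of $E$. Some $E$-invariant set lies in the ball of radius $2(\sqrt2/s)^d$ about the origin.*

**Theorem 4 (FedAvg on polytopes).** *In the setting of Theorem 1, let $\Omega$ be $E$-invariant and let $0<\eta\le1/\sup_{j,p}\sum_e\omega_{je}(p)$. For every $p^0$ there is $\rho<1$ such that every schedule satisfies*
$$\operatorname{Reg}_1(p^t)\le\epsilon\max_{x\in\Omega}W_1(x)+\rho^tD_1\|p^0-\mu_1\| .$$

The noise affects the step size and the rate $\rho$, but not the limiting bound.

## 6 Applications to Two Benchmark Problems

We evaluate the constants analytically for the two polyhedral families used by Ziliaskopoulos and Vinel (2026).

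**Proposition 1 (Fractional knapsack).** *Let $S_j=\{w\in[0,1]^d:a^\top w\le b_j\}$, with common positive item weights and arbitrary positive budgets. Then $\Lambda_E(S_1)\le\sqrt2\,d\,b_1/\min_ia_i$.*

**Proposition 2 (Energy purchasing).** *Let $S_j=\{w\in[0,1]^n:\mathbf 1^\top w=k_j\}$, with $n\ge3$ and integers $1\le k_j<n$. Then*
$$\Lambda_E(S_1)=\sqrt2\,k_1(n-k_1),$$
*and Theorem 4 holds with this same constant.*

In both families, a client's guarantee is independent of the other clients' budgets or demands. In energy purchasing, local steps and irregular participation add nothing to the worst-case limiting regret.

## 7 Conclusions and Future Work

Uniformly over symmetric noise, federated SPO+ separates feasible sets into three classes. Parallelotopes preserve unanimous decisions. Other polytopes can overrule them, but have regret linear in the heterogeneity of the means. On every remaining convex body, nearly identical clients can receive the worst decision.

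Three extensions remain open. The first is to treat restricted hypothesis classes, which couple different contexts. The second is to find finite-sample rates around the bias identified here. The third is to determine the best FedAvg constant for a general set of edge directions.

## Appendix: Proofs

We use two standard facts.

- If finite convex functions converge locally uniformly to a function with a nonempty bounded set of minimizers, then they eventually have minimizers, and these approach that set.
- The distributional Hessian $\nabla^2h$ is a positive semidefinite matrix-valued measure. We have $A_S(\Sigma)=\int\phi_\Sigma\,d(\nabla^2h)$, where $\phi_\Sigma$ is the $\mathcal N(0,\Sigma)$ density.

We write $P_L$ for the orthogonal projection onto a subspace $L$.

### Proof of Lemma 1

The difference between the two sides is $\mathbb E\,G(2p-C)$, where
$$G(z)=h(z+2y)-h(z)-2y^\top\nabla h(z)\ge0.$$
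Suppose it vanishes, and let $r$ be the radius of the sphere. Then $h$ is affine on $[z,z+2y]$ for almost every $z$ near the sphere, and by continuity for every $z$ on it. By homogeneity, $h$ is affine on $[z,z+2\|z\|y/r]$ for all $z\ne0$.

On a line parallel to $y$ that misses the origin, these segments have lengths bounded below. So $h$ is affine on the whole line. Comparing its slopes at the two ends gives $h(y)=-h(-y)$, which contradicts $W(y)>0$.

At $p=\mu$, the hypothesis holds by symmetry, and $\nabla R(\mu)=0$ by (1). So $\mu$ is the unique minimizer. A finite convex function with a unique minimizer is coercive, and hence so is $R_{\rm mix}$. ∎

### Proof of Lemma 2

If $y^\top A_S(\Sigma)y=0$, the nonnegative measure $\partial_y^2h$ vanishes. Then $h$ is affine on $\mathbb Ry$, so $W(y)=0$ and $y=0$. Homogeneity gives $A_S(t^2\Sigma)=A_S(\Sigma)/t$ for $t>0$. Gaussian integration by parts and Euler's identity give
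$$\operatorname{tr}(\Sigma A_S(\Sigma))=\mathbb E[Z^\top\nabla h(Z)]=\mathbb E\,h(Z).$$

Choose $\Sigma_j$ with $\alpha_jA_{S_j}(\Sigma_j)=A_j$, and let $C_j\sim\mathcal N(\mu_j,\sigma^2\Sigma_j)$. The federated predictor is unique by Lemma 1. Put $H_j(u)=\mathbb E\,h_j(u+Z_j)$, with $Z_j\sim\mathcal N(0,\Sigma_j)$. Since $\nabla h_j$ is invariant under positive scaling, (1) gives
$$\sigma\nabla R_{\rm mix}(p)=2\sigma\sum_j\alpha_j\Big[\nabla H_j\Big(\frac{2p-\mu_j}\sigma\Big)-\nabla H_j\Big(\frac{\mu_j}\sigma\Big)\Big]\longrightarrow4\sum_jA_j(p-\mu_j)$$
locally uniformly as $\sigma\to\infty$. Thus $\sigma(R_{\rm mix}-R_{\rm mix}(0))$ converges to a strictly convex quadratic with the stated minimizer. ∎

### Proof of Lemma 3

Let $y=p-\mu$. For an edge $F$ parallel to $e$, let $|F|$ be its length. Let $K_F\subset e^\perp$ be the $(d-1)$-dimensional cone of costs for which all of $F$ is optimal.

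The costs with an optimal face of dimension at least two lie in finitely many cones of dimension at most $d-2$. For almost every $c$, the segment $[c,c+2y]$ misses these cones, and its endpoints miss every $e^\perp$. Along such a segment, $\nabla h$ changes only when some $K_F$ is crossed. The optimizer then moves between the endpoints of $F$, so by convexity the jump is $|F|\operatorname{sgn}(e^\top y)e$.

The segment meets $K_F$ exactly when $c=u-2ty$ with $u\in K_F$ and $t\in[0,1]$. This parametrization has Jacobian $2|e^\top y|$. Summing the expected jumps in (1) gives (3), with
$$\omega_e(p)=4\sum_{F\parallel e}|F|\int_0^1\!\!\int_{K_F}f(u-2ty)\,du\,dt.\tag{4}$$
The decay of $f$ bounds its integrals over affine hyperplanes uniformly, and gives continuity of $\omega_e$ by dominated convergence. Finally, $\omega_e>0$ because $K_F$ meets the sphere on which $f>0$. ∎

### Proof of Theorem 1

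**Step 1 (Upper bound).** Put $x=p^{\rm fed}-\mu_1$. Apply (3) to $\nabla R_{\rm mix}(p^{\rm fed})=0$ and collect the terms with the same direction:
$$\sum_e\bar\omega_e\,e\,(e^\top x-b_e)=0 .$$
The sum runs over the directions present in the federation, which span $\mathbb R^d$, and $\bar\omega_e>0$. Each $b_e$ is a convex combination of numbers $e^\top(\mu_j-\mu_1)$, so $|b_e|\le\epsilon$.

Cramer's rule and the Cauchy–Binet formula give Jacobi's identity (Ben-Tal and Teboulle, 1990):
$$x=\sum_B\pi_B\,B^{-\top}b_B,\qquad \pi_B\propto\det(B)^2\prod_{e\in B}\bar\omega_e,\qquad\sum_B\pi_B=1 .$$
Here $B$ runs over the bases among these directions, and $b_B=(b_e)_{e\in B}$. For $w,w'\in S_1$,
$$x^\top(w-w')=\sum_B\pi_B\,b_B^\top B^{-1}(w-w')\le\epsilon\Lambda_E(S_1).$$
Now apply (2).

**Step 2 (Isolating an edge).** Let $e$ be an edge direction of a polytope $S$. Differentiating (3) at $p=\mu=0$ and using (4) gives
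$$A_S(\Sigma)=\sum_F|F|\Big(\int_{K_F}\phi_\Sigma\Big)e_Fe_F^\top,$$
where $e_F$ is the direction of $F$. Take $\Sigma_\gamma=I-(1-\gamma^2)ee^\top$ and let $\gamma\to0$. For $F\parallel e$, the integral is a positive constant divided by $\gamma$. For other edges it is at most $(2\pi e_F^\top\Sigma_\gamma e_F)^{-1/2}$, which stays bounded. Hence $ee^\top$ lies in the closure of $\mathcal M(S)$.

**Step 3 (Lower bound).** Choose a basis $B=(e_1,\dots,e_d)$, points $w,w'\in S_1$, and $\tau\in\{\pm1\}^d$ with $\tau^\top B^{-1}(w-w')=\Lambda_E(S_1)$. Then $y=\epsilon B^{-\top}\tau$ satisfies $W_1(y)\ge\epsilon\Lambda_E(S_1)$.

Give client $k+1$ a set in $\mathcal S$ with edge direction $e_k$. For $r\in(0,1)$, put
$$\mu_1=-ry,\qquad\mu_{k+1}=\mu_1+\epsilon\tau_ke_k .$$
In Lemma 2, let $A_1\to0$ and $A_{k+1}\to e_ke_k^\top$. This yields Gaussian federations whose predictors tend to
$$\mu_1+(BB^\top)^{-1}\epsilon B\tau=(1-r)y.$$
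By (2) with $t=r/(1-r)$, client 1's regret has lower limit at least $rW_1(y)$. Let $r\to1$. ∎

### Proof of Lemma 4

Let $\kappa$ be the bound, and let $\overline{\mathcal M}$ be the closure of $\mathcal M(S)$.

**Step 1 (Finitely many kernels).** Let $G_1,G_2\in\overline{\mathcal M}$ have kernels $L_1,L_2$. Approximating them from $\mathcal M(S)$ and passing to a subsequence gives a matrix $T$ with $\|T\|\le\kappa$ and $(G_1+G_2)T=G_2$. For $x_i\in L_i$, the vector $x=x_1+T(x_2-x_1)$ satisfies $(G_1+G_2)x=0$. Since the $G_i$ are positive semidefinite, $x\in L_1\cap L_2$.

If $L_1\not\subset L_2$, take a unit vector $x_1\in L_1$ orthogonal to $L_1\cap L_2$, and let $x_2=P_{L_2}x_1$. Then
$$1\le\|x-x_1\|\le\kappa\|x_2-x_1\|\le\kappa\|P_{L_1}-P_{L_2}\| .$$
The projections onto distinct kernels are thus $1/\kappa$-separated, so there are finitely many kernels. Let $U$ be the union of the kernels of the nonzero members of $\overline{\mathcal M}$. It is a finite union of proper subspaces.

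**Step 2 (Bounded traces away from $U$).** Let $O$ be an open ball whose closure misses $U$. For $u\in O$ and $0<\gamma\le1$, put $A_{u,\gamma}=A_S(uu^\top+\gamma^2I)$. The trace identity in Lemma 2 bounds $u^\top A_{u,\gamma}u$ uniformly.

Suppose $\operatorname{tr}A_{u,\gamma}$ were unbounded. Dividing by the trace and taking a limit would give $G\in\overline{\mathcal M}$ of trace one and $u\in\overline O$ with $u^\top Gu=0$. Then $u\in U$, a contradiction.

**Step 3 (No curvature away from $U$).** The Laplacian $\nu=\Delta h$ is a nonnegative measure, and $\nu(tO)=t^{d-1}\nu(O)$ for $t>0$ by homogeneity. With $\varphi$ the standard normal density on $\mathbb R$,
$$\int_O\operatorname{tr}A_{u,\gamma}\,du=\int_{\mathbb R}\varphi(t)\int\Big[\int_O\phi_{\gamma^2I}(z-tu)\,du\Big]d\nu(z)\,dt .$$
For $t>0$ and $z\in tO$, the bracket tends to $t^{-d}$ as $\gamma\to0$. Fatou's lemma and Step 2 give
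$$\int_0^\infty\frac{\varphi(t)}t\,\nu(O)\,dt<\infty ,$$
so $\nu(O)=0$. Since $\nabla^2h$ is positive semidefinite with trace $\nu$, it vanishes outside $U$.

Cover $U$ by finitely many hyperplanes. Then $h$ is affine on each of the finitely many cells of their complement. So $h$ is piecewise linear and $S$ is a polytope. ∎

### Proof of Theorem 2

**Part 1.** By Lemma 4, some $T=(A_1+A_2)^{-1}A_2$ has norm at least $2/\epsilon$. Choose $y$ with $\|y\|\le\epsilon$ and $\|Ty\|=2$. Put $\mu_1=-Ty/2$ and $\mu_2=\mu_1+y$. The limit in Lemma 2 is then $\mu_1+Ty=-\mu_1$.

**Part 2, Step 1 (Two nearby extreme directions).** The unit ball of $W$ has infinitely many extreme points. Otherwise $W$ would be piecewise linear, its convex summands $h(u)$ and $h(-u)$ would be linear on the same pieces, and $S$ would be a polytope.

By compactness, there are linearly independent unit vectors $u_1,u_2$ with $\|u_1-u_2\|\le\epsilon/3$ such that each $u_j/W(u_j)$ is extreme. Define
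$$\Psi_0(b)=\tfrac12\sum_j\alpha_j\big[W(3u_j-b)+W(u_j+b)\big].$$
Each bracket is at least $W(4u_j)$, with equality at $b=0$. By extremality, equality forces both arguments to be nonnegative multiples of $u_j$, so $b\in\mathbb Ru_j$. Hence $0$ is the unique minimizer of $\Psi_0$.

**Step 2 (Smoothing).** Let $\zeta$ be a uniform random sign. Let $Z$ and $Y$ have smooth even densities, with $\|Z\|\le1$ and the density of $Y$ positive exactly on $\{3<\|y\|<8\}$. Take these variables independent. For $0<\gamma<1/4$, use one further independent coin for both clients to set
$$X_j=\begin{cases}u_j+2\zeta u_j+\gamma Z&\text{with probability }1-\gamma,\\ u_j+Y&\text{with probability }\gamma.\end{cases}$$
Then $X_j$ is symmetric about $u_j$, and $\|X_1-X_2\|\le\epsilon$.

Put $X_j'=(X_j+2\gamma u_1)/(1+2\gamma)$ and
$$\Psi_\gamma(b)=\sum_j\alpha_j\,\mathbb E\big[h(X_j-b)+h(b-X_j')\big].$$
This function is convex and differentiable. Since $h$ is Lipschitz, $\Psi_\gamma\to\Psi_0$ uniformly as $\gamma\to0$. For small $\gamma$, it therefore has a minimizer $b$ with $\|b\|\le1/4$.

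**Step 3 (The federation).** Set $C_j=X_j-b$, so that $\mu_j=u_j-b$, and let $p=-\gamma\mu_1$. Then $2p-C_j=(1+2\gamma)(b-X_j')$, and (1) gives
$$\nabla R_{\rm mix}(p)=2\nabla\Psi_\gamma(b)=0 .$$
By construction, $\frac34\le\|\mu_j\|\le\frac54$, $\frac12\le\|C_j\|\le10$, and $\|2p-\mu_j\|<2$. The component $Y$ makes the densities of $C_j$ and $2p-C_j$ positive on the sphere of radius $11/2$. So Assumption 2 holds, and $p$ is the unique federated predictor by Lemma 1.

The regret bounds follow from (2), with $t=1$ in part 1 and $t=1/\gamma$ in part 2. ∎

### Proof of Theorem 3

**(a) implies (b).** The edge directions form a basis. Orient them away from the vertex $v$. Then $v$ is uniquely optimal for $u$ exactly when $e^\top u>0$ for every $e$. By (3) and linear independence, $e^\top p^{\rm fed}$ is a convex combination of the numbers $e^\top\mu_j$, so it is positive.

Clearly (b) implies (c). We show that (c) implies (a).

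**Step 1 (The matrices commute).** Take $A_1,A_2\in\mathcal M(S)$, and consider the invertible matrix
$$T=(A_1+A_2)^{-1}(A_1+\lambda A_2)=I+(\lambda-1)(A_1+A_2)^{-1}A_2 .$$
The set of costs for which a given decision is optimal is closed. By Lemma 2 and (c), a unique optimal decision for $\mu$ is therefore optimal for $T\mu$. Hence $\nabla h(T\mu)=\nabla h(\mu)$ almost everywhere, and so $T^\top\nabla h=\nabla(h\circ T)$ almost everywhere.

Convolving with a Gaussian and differentiating at $0$ shows that $T^\top A_3$ is symmetric for every $A_3\in\mathcal M(S)$. Since $\lambda\ne1$, the matrix $A_2(A_1+A_2)^{-1}A_3$ is symmetric. Replace $A_2$ by $tA_2$, divide by $t$, and let $t\to0$. This shows that $A_2A_1^{-1}A_3$ is symmetric.

For fixed $A_1$, the symmetric matrices $A_1^{-1/2}AA_1^{-1/2}$ with $A\in\mathcal M(S)$ therefore commute. So there is an invertible $Q$ such that $Q^\top AQ$ is diagonal for all $A\in\mathcal M(S)$.

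**Step 2 (The width separates).** Put $g(z)=W(Qz)$. For $a\ne b$ and every $\Sigma\succ0$,
$$\langle\partial_a\partial_bg,\phi_\Sigma\rangle=2\big(Q^\top A_S(Q\Sigma Q^\top)Q\big)_{ab}=0 .$$
Thus the even tempered distribution $\partial_a\partial_bg$ annihilates $\exp(-z^\top\Theta z/2)$ for all $\Theta\succ0$. Differentiating in $\Theta$ at $I$ shows that it annihilates $P(z)\exp(-\|z\|^2/2)$ for every even polynomial $P$. It does so for odd $P$ by parity.

The Hermite functions span a dense subspace of the Schwartz space, so $\partial_a\partial_bg=0$. Hence $g(z)=\sum_a|z_a|\,g(\mathbf e_a)$.

**Step 3 (The set is a box).** The convex functions $h(Qz)$ and $h(-Qz)$ sum to $g$, so both are linear on each closed orthant. Therefore $h(Qz)=\sum_ah(z_aQ\mathbf e_a)$, which is the support function of a box. It is also the support function of $-Q^\top S$. ∎

### Proof of Lemma 5

Let $q=s^2/2\le1/2$ and $\beta_k=2\sum_{i=d-k+1}^dq^{-i}$, with $\beta_0=0$. Then $\beta_d\le4q^{-d}$ and
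$$q\beta_{k-1}+(1-q)\beta_d+2=\beta_k\qquad(1\le k\le d).$$
Let $\mathcal L$ be the family of intersections of the hyperplanes $e^\perp$, $e\in E$, including $\mathbb R^d$. Define
$$\Omega=\{x:\|P_Lx\|^2\le\beta_{\dim L}\ \text{for all }L\in\mathcal L\}.$$
This set is compact and convex, contains $0$, and lies in the stated ball.

Let $x\in\Omega$, $e\in E$, $|b|\le1$, and $x'=x-(e^\top x-b)e$. Fix $L\in\mathcal L$. If $L\subset e^\perp$, then $P_Lx'=P_Lx$. Otherwise put
$$M=L\cap e^\perp,\qquad\sigma=\|P_Le\|\ge s,\qquad v=P_Le/\sigma,\qquad r=\|x-P_Mx\| .$$
Then $L$ is the orthogonal sum of $M$ and $\mathbb Rv$, and $P_Mx'=P_Mx$. Also $v^\top x'=(v-\sigma e)^\top x+b\sigma$, where $v-\sigma e$ is orthogonal to $M$ and has norm $\sqrt{1-\sigma^2}$. By Cauchy–Schwarz,
$$(v^\top x')^2\le\big(\sqrt{1-\sigma^2}\,r+\sigma\big)^2\le(1-\sigma^2/2)(r^2+2)\le(1-q)r^2+2 .$$
Hence $\|P_Lx'\|^2\le q\|P_Mx\|^2+(1-q)\|x\|^2+2\le\beta_{\dim L}$. ∎

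### Proof of Theorem 4

Let $\Omega_\epsilon=\mu_1+\epsilon\Omega$, and let $\delta(p)$ be the distance from $p$ to this set. Since $|e^\top(\mu_j-\mu_1)|\le\epsilon$, each map $z\mapsto z-ee^\top(z-\mu_j)$ preserves $\Omega_\epsilon$.

Fix $p$ and $j$, and put $G_j(p)=\sum_e\omega_{je}(p)ee^\top$. By the step-size condition, $0\prec\eta G_j(p)\preceq I$, and the affine map
$$z\mapsto z-\eta G_j(p)(z-\mu_j)$$
is a convex combination of the maps above and the identity. It therefore preserves $\Omega_\epsilon$. Applying it to $p$ and to the point of $\Omega_\epsilon$ nearest to $p$ gives
$$\delta\big(p-\eta\nabla R_j(p)\big)\le\big(1-\eta\lambda_{\min}(G_j(p))\big)\,\delta(p).$$

Since $\delta$ is convex, all local and server iterates stay in the compact set $\{\delta\le\delta(p^0)\}$. On this set the factors above are at most some $\rho<1$, by continuity. Hence $\delta(p^t)\le\rho^t\|p^0-\mu_1\|$. The claim follows from (2) and $W_1(u)\le D_1\|u\|$. ∎

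### Proof of Proposition 1

Every edge is parallel to some $\mathbf e_i/a_i$ or $\mathbf e_i/a_i-\mathbf e_k/a_k$. These vectors have length at most $\sqrt2/\min_ia_i$. In the coordinates $z_i=a_iw_i$, they are the incidence vectors of the complete graph on $\{0,\dots,d\}$ with coordinate $0$ deleted. So bases correspond to spanning trees.

The coefficient of $z-z'$ on a tree edge is $\pm\sum_{i\in V}(z_i-z_i')$, where $V$ is the side of that edge not containing $0$. Its absolute value is at most $b_1$. Multiply by the lengths and sum over the $d$ tree edges. ∎

### Proof of Proposition 2

Work in $\mathbf 1^\perp$, where $E=\{(\mathbf e_a-\mathbf e_b)/\sqrt2:a<b\}$. Write $k=k_1$.

For the lower bound, use the basis $(\mathbf e_a-\mathbf e_{a+1})/\sqrt2$, $1\le a<n$. Let $v=w-w'$, where $w$ and $w'$ select the first and the last $k$ coordinates. The coefficients of $v$ are $\sqrt2\sum_{i\le a}v_i\ge0$, and they sum to $\sqrt2\,k(n-k)$.

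For the upper bound, let $\Omega=\sum_{e\in E}[-e,e]$. Given $e$, write $\Omega=\Omega'+[-e,e]$, where $\Omega'$ is the sum of the other segments. Reflection in $e^\perp$ swaps two coordinates and preserves $\Omega'$. By convexity $P_{e^\perp}\Omega\subset\Omega'$, so $\Omega$ is $E$-invariant.

A difference $v$ of two vertices of $S_1$ has $r$ entries equal to $1$, $r$ entries equal to $-1$, and zeros elsewhere, with $r\le\min(k,n-k)$. Thus
$$\max_{x\in\Omega}W_1(x)=\max_v\frac1{\sqrt2}\sum_{a<b}|v_a-v_b|=\max_r\sqrt2\,r(n-r)=\sqrt2\,k(n-k).$$
This is the constant in Theorem 4. Every federated predictor is a fixed point of FedAvg with full participation, one local step, and weights $\alpha_j$. Its regret is therefore at most $\sqrt2\,k(n-k)\epsilon$. The sharpness in Theorem 1 now gives $\Lambda_E(S_1)\le\sqrt2\,k(n-k)$. ∎
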